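# Pessimism for Offline Linear Contextual Bandits with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of the advantage of $\ell_\infty$ pessimism survives when the reward noise has only $k\ge 2$ moments. If the dataset stays well conditioned after any $m-1$ samples are deleted, the right geometry is $\ell_{km}$. An explicit rule, built from least squares and its residuals, attains the minimax rate over all $\ell_q$-constrained classes at once, with no logarithmic loss. Confidence sets of fixed radius cannot certify this rate. We also show that when every sample has leverage $O(1/\log d)$, finite variance suffices for the Gaussian rate in *every* norm, and that this threshold is sharp. Finally, we characterize the designs on which heavy tails cost only a subpolynomial factor.

## 1 Introduction

A pessimistic learning rule returns the policy with the best lower confidence bound, and so needs data only about the policy it competes with. For linear contextual bandits, Li, Ma and Srebro [10] organized such rules into a family $\{\hat\pi_p\}$ based on $\ell_p$ confidence sets. The family contains Bellman-consistent pessimism [19] at $p=2$ and extends the tabular lower confidence bound rule [14] at $p=\infty$. They showed that $\hat\pi_\infty$, called PUNC, is adaptively minimax optimal and can beat $\hat\pi_2$ by a factor of nearly $\sqrt d$.

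This gain rests on a union bound over $d$ subgaussian errors, whereas the $\ell_2$ guarantee needs only a variance. Standard robust methods do not directly close the gap. Truncation needs a bound on the mean rewards. Median-of-means needs a dataset that splits into many informative parts, and an offline learner does not choose its dataset. We therefore ask:

<p align="center"><i>What can be learned from a fixed dataset when the rewards have only a few moments?</i></p>

The answer depends on the number of moments $k$ and on the *redundancy* $m$ of the design, which is the number of samples one must delete to lose a direction. On the $\ell_1$-constrained class, the factor $\sqrt{\log d}$ in the PUNC bound is replaced as follows.

| Method | Worst-case factor |
|---|---|
| $\hat\pi_p$, for any $p$ and any width | at least $d^{1/k}$ |
| Best bound from a confidence set of fixed radius | $d^{1/(k\lceil m/2\rceil)}$, up to logarithms |
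| Our rule, which is minimax optimal | $d^{1/(km)}$ |

### Roadmap

Section 2 defines redundancy. Section 3 shows that residuals expose the noise up to a remainder with $km$ moments, turns this into a learning rule, and then treats arbitrary norms. Section 4 gives lower bounds and separations. Proofs are in the appendices.

The contributions are:

- **Exact rates.** Over the $\ell_q$-constrained class of radius $\Lambda$, the minimax rate is $d^{1/\min\{p,km\}}\Lambda/\sqrt n$, where $1/p+1/q=1$. One rule attains it for all $q$ and $\Lambda$ (Theorems 1 and 3).
- **Gaussian rates from finite variance.** If all leverages are at most $1/\log(2d/\delta)$, the Gaussian rate holds in every norm at confidence $1-\delta$, up to a universal constant (Theorem 2).
- **Barriers.** Policy learning is polynomially easier than estimating the parameter, and no single robust estimator can replace least squares for all rotations of PUNC (Theorem 4).
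- **A criterion for every design.** Redundancy is necessary and sufficient for heavy tails to cost only $d^{o(1)}$ in every norm at confidence $1-1/d$ (Theorem 5).

## 2 Problem setup

We use the fixed-design model of [10], with finite state and action spaces, a known feature map $\phi$ into $\mathbb R^d$, and a known test distribution $\rho$. The dataset consists of fixed pairs $(s_i,a_i)$, with features $\phi_i=\phi(s_i,a_i)$, and rewards

$$r_i=\phi_i^\top\theta^\star+\xi_i,\qquad i=1,\dots,n.$$

The parameter $\theta^\star$ is arbitrary. The noise variables are independent and satisfy

$$\mathbb E\,\xi_i=0,\qquad \mathbb E|\xi_i|^k\le 1 \tag{1}$$

for a known $k\ge2$. They need not be symmetric or identically distributed.

A policy has value $V(\pi)=\mathbb E_{s\sim\rho}[\phi(s,\pi(s))]^\top\theta^\star$, and $\pi^\star$ is a fixed optimal policy. Let $\Phi$ have rows $\phi_i^\top$, and assume that $\Sigma=\Phi^\top\Phi/n$ is invertible. Write

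$$x_\pi=\Sigma^{-1/2}\,\mathbb E_{s\sim\rho}[\phi(s,\pi(s))],\qquad \mathfrak C_q=\|x_{\pi^\star}\|_q .$$

**Definition 1.** For an integer $m\ge1$ and $\gamma\in(0,1]$, the design is *$(m,\gamma)$-redundant* if

$$\sum_{i\notin T}\phi_i\phi_i^\top\succeq\gamma\sum_{i=1}^n\phi_i\phi_i^\top\qquad\text{whenever }|T|<m.$$

**Notation.** Let $U=\Phi(n\Sigma)^{-1/2}$, which has orthonormal columns. The matrix $H=UU^\top$ projects onto the column space $\mathcal L$ of $\Phi$. The *leverages* are $h_i=H_{ii}$, and $h=\max_i h_i$. Thus

$$\sum_jH_{ij}^2=h_i,\qquad |H_{ij}|\le h,\qquad \sum_ih_i=d.$$

The least-squares estimate is $\hat\theta_{\rm ols}$, with residual $\hat\xi=(I-H)r=(I-H)\xi$. We write $H\circ H$ for the entrywise square of $H$, and $G$ for a standard Gaussian vector in $\mathbb R^d$. The exponents $p$ and $q$ are always conjugate. The letters $c,C$ denote positive universal constants.

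Definition 1 is equivalent to $\|H_{TT}\|_{\rm op}\le1-\gamma$ for all $|T|<m$. Every design is $(1,1)$-redundant. A design with $h\le1/m$ is $(m,1/m)$-redundant, and this includes tabular data with at least $m$ visits to each pair. Redundancy is much weaker than replication. For fixed $m$ and large $d$, a Gaussian design with $3d/2$ rows is $(m,1/4)$-redundant with high probability, although it cannot be split into even two parts of full rank.

## 3 Offline learning with studentized pessimism

Consider one arm observed $m$ times. A median is fooled once half of the observations are outliers. A pessimistic learner, however, only needs to notice that the observations disagree. It can then penalize the arm, and the penalty will rarely fall on the one arm that is optimal. Such a learner is fooled only when all $m$ observations are outliers, which at level $t$ has probability at most $t^{-km}$. We now extend this reasoning to designs with no repeated features.

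### 3.1 Detecting outliers from residuals

Fix an $(m,\gamma)$-redundant design and set

$$K=(2\sqrt m/\gamma)^{m-1},\qquad C_\star=12\,kmK/\sqrt\gamma .$$

Let $R=I$ if $m=1$, and otherwise let

$$R=(I-H\circ H)^{-1}=\sum_{t\ge0}(H\circ H)^t .$$

The series converges because $H\circ H$ has row sums $h_i\le1-\gamma$. In both cases $R$ is symmetric and entrywise nonnegative, with row sums at most $1/\gamma$. Define the observable scales $\nu_i\ge0$ by

$$\nu_i^2=2K^2\sum_jR_{ij}\,\hat\xi_j^{\,2}.$$

**Lemma 1.** *There are random variables $\zeta_i\ge0$ such that, for every $i$,*

$$\xi_i^2\le\nu_i^2+\zeta_i^2,\qquad \|\nu_i\|_{L^2}\le C_\star/\sqrt m,\qquad \|\zeta_i\|_{L^{km}}\le C_\star/\sqrt m .$$

See Appendix B.1. The undetected part of the noise has $km$ moments, with bounds that depend on neither $n$ nor $d$.

### 3.2 Building the confidence set

Let $p_\star=km$, with conjugate $q_\star$. Define

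$$\hat\sigma_l^2=m\sum_iU_{il}^2\,\nu_i^2,\qquad \beta=2C_\star(2d/\delta)^{1/p_\star}.$$

Our confidence set is the sum of a data-dependent box and an $\ell_{p_\star}$ ball:

$$\Theta=\Big\{\hat\theta_{\rm ols}+(n\Sigma)^{-1/2}(y+y')\;:\;|y_l|\le\hat\sigma_l\text{ for all }l,\ \ \|y'\|_{p_\star}\le\beta\Big\}.$$

Let $\hat V_{\rm ols}(\pi)$ be the value of $\pi$ under $\hat\theta_{\rm ols}$. Maximizing the worst-case value over $\Theta$ gives the *studentized rule*

$$\hat\pi_{\rm st}\in\arg\max_\pi\Big\{\hat V_{\rm ols}(\pi)-\frac1{\sqrt n}\Big(\sum_l\hat\sigma_l\,|x_{\pi,l}|+\beta\|x_\pi\|_{q_\star}\Big)\Big\}. \tag{2}$$

**Theorem 1.** *Assume (1), and let the design be $(m,\gamma)$-redundant. With probability at least $1-\delta$, simultaneously for all $q\in[1,\infty]$,*

$$V(\pi^\star)-V(\hat\pi_{\rm st})\le\frac{9C_\star}{\sqrt\delta}\cdot\frac{d^{1/\min\{p,\,km\}}}{\sqrt n}\cdot\mathfrak C_q .$$

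The proof is in Appendix B.2. It applies to any fixed comparator in place of $\pi^\star$. It also applies when (2) is maximized over stochastic policies, in which case (2) is a convex program.

### 3.3 Recovering Gaussian rates in every norm

For a seminorm $\|\cdot\|$ on $\mathbb R^d$, define

$$\mathcal G(\delta)=\mathbb E\|G\|+\sqrt{\log(2/\delta)}\ \max_{\|v\|_2\le1}\|v\| .$$

Under standard Gaussian noise, $\mathcal G(\delta)/\sqrt n$ is the classical optimal rate for $\|\Sigma^{1/2}(\hat\theta-\theta^\star)\|$ at confidence $1-\delta\ge 3/4$.

**Theorem 2.** *Assume (1). For every design, every seminorm and every $\delta\in(0,1)$, there is an estimator such that, with probability at least $1-\delta$,*

$$\|\Sigma^{1/2}(\hat\theta-\theta^\star)\|\le C\kappa\,\frac{\mathcal G(\delta)}{\sqrt n}.$$

*One may take either of the following values:*

*(a) $\kappa=(2d/\delta)^{2h}$. In particular, $\kappa\le e^2$ when $h\le1/\log(2d/\delta)$.*

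*(b) $\kappa=C_\star(2d/\delta)^{1/(k\lceil m/2\rceil)}$, if the design is $(m,\gamma)$-redundant.*

The proof is in Appendix B.3. For a norm, pessimism over the ball of this radius around $\hat\theta$ gives

$$V(\pi^\star)-V(\hat\pi)\le 2C\kappa\,\frac{\mathcal G(\delta)}{\sqrt n}\,\|x_{\pi^\star}\|_* . \tag{3}$$

So when $h\le1/\log(2d/\delta)$, finite variance suffices for the PUNC bound $\sqrt{\log(2d/\delta)/n}\;\mathfrak C_1$, and for its analogue in any other norm. For a balanced design, with $h\asymp d/n$, the condition reads $n\gtrsim d\log(2d/\delta)$.

### 3.4 Connections to prior work

**Heavy-tailed bandits.** Shao et al. [15] truncate weighted rewards coordinate by coordinate in online linear bandits. This uses bounded raw moments, and hence bounded mean rewards. Zhu et al. [20] apply median-of-means to offline reinforcement learning, and Hsu and Sabato [6] apply it to random-design regression. Our results use neither bounded means nor a split of the data.

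**Variance penalties.** Empirical variance penalties are standard in policy learning [8, 12, 16]. Our $\hat\sigma_l$ is an inflated sandwich standard error [18]. Inverses of entrywise squared projections appear in the variance estimator of Cattaneo, Jansson and Newey [3]. The new point is that such a penalty multiplies the effective number of moments by $m$.

**General norms.** Following Catoni [2], Lugosi and Mendelson [11] studied heavy-tailed mean estimation in general norms. Bartl and Mendelson [1] obtained Gaussian rates for i.i.d. samples by chaining scalar estimators. The last step in our proof of Theorem 2 uses their idea. The earlier steps construct suitable scalar estimators for a fixed regression design.

**Leverage.** Huber [7] showed that $h\to0$ governs the asymptotic normality of least squares. He et al. [5] related the extreme tails of regression estimators to leverage and breakdown points. Our bounds are nonasymptotic and track the dimension.

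## 4 How large can $p$ be?

Most of our hard instances use the *replicated design* $\Phi_m$. For each $l\le d$ it has a block of $m$ samples with feature $e_l$, and its remaining $n-md$ samples have feature zero. It has $\Sigma=(m/n)I$ and $h=1/m$.

### 4.1 Minimax lower bound

Fix $d,n,k,m,\gamma$. Let $\mathfrak M_q(\Lambda)$ be the infimum of all $\varepsilon$ with the following property. For every feature map, test distribution and $(m,\gamma)$-redundant design, some rule has suboptimality at most $\varepsilon$, with probability at least $9/10$, on every instance satisfying (1) and $\mathfrak C_q\le\Lambda$.

**Theorem 3.** *Let $\gamma\le1/m$ and $n\ge md$. For every $q\in[1,\infty]$ and $\Lambda>0$,*

$$\mathfrak M_q(\Lambda)\asymp\frac{d^{1/\min\{p,\,km\}}}{\sqrt n}\,\Lambda ,$$

*with constants depending only on $k,m,\gamma$. Moreover, if $d\ge2^m$, then on $\Phi_m$ every rule has suboptimality at least*

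$$2^{-1/k}\sqrt m\;d^{1/(km)}\,\Lambda/\sqrt n \tag{4}$$

*with probability at least $1/4$ on some instance with $\mathfrak C_q=\Lambda$.*

The proof is in Appendix C. Since $\hat\pi_{\rm st}$ uses neither $q$ nor $\Lambda$, it is adaptively minimax optimal in the sense of [10]. The rate improves with $p$ until $p=km$ and is constant afterwards.

Bound (4) also shows that the threshold in Theorem 2(a) is sharp. Take $k=2$ and $q=1$, and put $u=h\log d$ on $\Phi_m$. The ratio of (4) to the Gaussian rate $\Lambda\sqrt{\log d/n}$ is $e^{u/2}/\sqrt{2u}$, which diverges whenever $h\log d\to\infty$.

### 4.2 Separations between learning rules

**Theorem 4.** *On $\Phi_m$, the following hold for all sufficiently large $d$, with $c_m>0$ depending only on $m$.*

*(a) There is an instance with $\mathfrak C_1=\Lambda$ on which $\hat\pi_p$, for every $p$ and every width, has suboptimality at least $c_md^{1/k}\Lambda/\sqrt n$ with probability at least $1/4$.*

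*(b) For every estimator there is an instance on which, with probability greater than $1/2$,*

$$\|\Sigma^{1/2}(\hat\theta-\theta^\star)\|_\infty\ge c_m\,d^{1/(k\lceil m/2\rceil)}/\sqrt n .$$

*(c) Let $k=2$, $d\ge20^4$, and let $m$ be arbitrary. For every estimator there are an instance and an orthogonal matrix $Q$ such that, with probability greater than $1/5$,*

$$\|Q\Sigma^{1/2}(\hat\theta-\theta^\star)\|_\infty\ge d^{1/4}/(22\sqrt n).$$

The proof is in Appendix D.

The analysis of [10] uses *pessimism-valid* sets, whose points all lie within a fixed distance of $\theta^\star$. Any point of such a set is an estimator. So by (b), that analysis is polynomially loose for $m\ge2$, however the set is built. Our set avoids the obstruction because it may be wide in a few random directions.

Part (c) concerns the rotation ambiguity raised in [10]. With Gaussian noise, least squares is a valid center for every rotation of PUNC. With finite variance and small leverage, each rotation has a valid center by Theorem 2. No center is valid for all of them, however large the dataset.

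### 4.3 Is redundancy the right condition?

Theorem 3 is a worst case over designs. The next result applies to any given sequence of designs.

Let $k=2$. Define the *price* $\mathcal P(\Phi)$ as the infimum of all $P$ such that, for every seminorm, some estimator satisfies

$$\|\Sigma^{1/2}(\hat\theta-\theta^\star)\|\le P\,\mathcal G(1/d)/\sqrt n$$

with probability at least $1-1/d$ on every instance. Let $\gamma_m(\Phi)\ge0$ be the largest $\gamma$ for which the inequality in Definition 1 holds.

**Theorem 5.** *For any sequence of designs with $d\to\infty$,*

$$\mathcal P(\Phi)\le d^{o(1)}\quad\Longleftrightarrow\quad\gamma_m(\Phi)\ge d^{-o(1)}\ \text{ for every fixed }m.$$

The proof is in Appendix E. Thus a polynomial loss occurs exactly when a bounded number of samples carry all but a polynomially small fraction of the information about some direction.

## 5 Conclusion

For heavy-tailed rewards, the best exponent for pessimism is the product of the number of moments and the redundancy of the data. It is attained by letting the residuals set the widths of the confidence set. Once the leverage falls to order $1/\log d$, finite variance gives Gaussian rates in every norm.

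Three questions remain open.

- *Constants and confidence.* The constant $C_\star$ grows at least exponentially in $m$, and Theorem 1 depends polynomially on $1/\delta$. Theorem 3 gives sharp rates only for fixed $k,m,\gamma$ and fixed confidence.
- *Computation.* Rule (2) is tractable over stochastic policies. We do not know an efficient version of Theorem 2 for general norms.
- *Individual problems.* Theorem 5 considers all norms together. A particular policy class can be easy even when the design is not redundant.

## A Two auxiliary lemmas

We use two published results.

- **Bennett's inequality for vectors** [13]. Let $Z_j$ be independent mean-zero vectors in a Euclidean space, with $\|Z_j\|_2\le a$ and $\sum_j\mathbb E\|Z_j\|_2^2\le1$. Then $\mathbb P(\|\sum_jZ_j\|_2\ge t)\le2(e/(at))^{t/a}$.
- **The majorizing measure theorem** [17]. Every finite $X\subset\mathbb R^d$ has subsets $X_0,X_1,\dots$ with $|X_j|\le2^{2^j}$ and $X_j=X$ for large $j$, such that
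$$\max_{x\in X}\sum_{j\ge0}2^{j/2}\operatorname{dist}(x,X_j)\le C\,\mathbb E\max_{x\in X}\langle x,G\rangle .$$

### A.1 Trimmed sums

For Euclidean vectors $w_1,\dots,w_n$, an integer $J\ge1$ and $z\in\mathbb R^n$, define

$$N_J(w;z)=\min_{|T|<J}\ \max\Big\{\Big\|\sum_{j\notin T}w_jz_j\Big\|_2,\ \ J\max_{j\notin T}\|w_jz_j\|_2\Big\}.$$

**Lemma 2.** *(i) Under (1), $\ \|N_J(w;\xi)\|_{L^{kJ}}\le8k\big(J\sum_j\|w_j\|_2^2\big)^{1/2}$.*

*(ii) For any $z,z'$ there is a set $S$ with $|S|\le2J-2$ and*

$$\Big\|\sum_{j\notin S}w_j(z_j-z_j')\Big\|_2\le2N_J(w;z)+2N_J(w;z').$$

*Proof.* (i) We use truncation in the style of Fuk and Nagaev [4]. Normalize so that $\sum_j\|w_j\|_2^2=1$. Put $P=kJ$ and $Y_j=w_j\xi_j$. Let $M$ be the $J$-th largest of the $\|Y_j\|_2$, or zero if $n<J$. By independence,

$$\mathbb EM^{P}\le\sum_{|T|=J}\prod_{j\in T}\|w_j\|_2^k\le\Big(\sum_{|T|=J}\prod_{j\in T}\|w_j\|_2^2\Big)^{k/2}\le(J!)^{-k/2}.$$

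Hence $\mathbb E(\sqrt JM)^P\le e^{P/2}$.

For $u\ge1$, let $\tau=u/\sqrt J$ and $W=\sum_jY_j\mathbf 1\{\|Y_j\|_2\le\tau\}$. Since $\mathbb EY_j=0$, we have $\|\mathbb EW\|_2\le1/\tau\le P\tau$. Bennett's inequality with $a=2\tau$ gives

$$\mathbb P(\|W-\mathbb EW\|_2\ge2P\tau)\le2\Big(\frac e{4ku^2}\Big)^P\le2u^{-2P}.$$

If $M\le\tau$, then $T=\{j:\|Y_j\|_2>\tau\}$ has fewer than $J$ elements. Since $3P\tau=3k\sqrt J\,u$, it follows that

$$\mathbb P\big(N_J>3k\sqrt J\,u\big)\le\mathbb P(\sqrt JM>u)+2u^{-2P}.$$

Integrating against $Pu^{P-1}du$ gives $\mathbb E\big(N_J/(3k\sqrt J)\big)^P\le3+e^{P/2}$. Finally, $3(3+e^{P/2})^{1/P}\le3\sqrt{3+e}<8$.

(ii) Let $S$ be the union of the two minimizing sets. Each trimmed sum loses at most $J-1$ further terms, and each of these has norm at most the corresponding $N_J/J$. ∎

### A.2 A local inversion inequality

Assume that the design is $(m,\gamma)$-redundant. For each $i$, let $D_i$ be the diagonal matrix with entries $\sqrt{R_{i1}},\dots,\sqrt{R_{in}}$. Let $w^i_j$ be the $j$-th column of $D_iH$. The row and column sums of $R$ are at most $1/\gamma$, so

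$$c_i:=\gamma\sum_j\|w^i_j\|_2^2=\gamma\sum_lR_{il}h_l\qquad\text{satisfies}\qquad c_i\le1,\quad\sum_ic_i\le d. \tag{5}$$

**Lemma 3.** *For every $i$, every $z\in\mathbb R^n$ and every $S$ with $|S|<m$,*

$$|z_i|\le K\Big(\|D_i(I-H)z\|_2+\Big\|\sum_{j\notin S}w_j^iz_j\Big\|_2\Big).$$

*Proof.* Write $D=D_i$, $w_j=w_j^i$ and $\omega_j=\sqrt{R_{ij}}$. Set

$$v=Dz-\sum_{j\in S}w_jz_j=D(I-H)z+\sum_{j\notin S}w_jz_j .$$

Since $\omega_i\ge1$, it suffices to show that $\|Dz\|_2\le K\|v\|_2$. This is immediate when $S$ is empty, which covers $m=1$.

For $m\ge2$, the identity $R=I+R(H\circ H)$ gives

$$\|w_j\|_2^2=\sum_lR_{il}H_{lj}^2\le\omega_j^2 .$$

Indices with $\omega_j=0$ therefore have $w_j=0$ and can be removed from $S$. Suppose that $t=|S|\ge1$ indices remain.

Let $B$ be the $n\times t$ matrix with columns $w_j/\omega_j$ for $j\in S$, so that $\|B\|_{\rm op}\le\sqrt t$. With $y=(Dz)_S$ we have $v=Dz-By$. Restricting to the rows in $S$ gives

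$$v_S=(I-B_S)y,\qquad B_S=D_{SS}H_{SS}D_{SS}^{-1}.$$

By redundancy, $\det(I-B_S)=\det(I-H_{SS})\ge\gamma^t$. All singular values of $I-B_S$ are at most $1+\sqrt t$, so the smallest is at least $\gamma^t(1+\sqrt t)^{1-t}$. Consequently,

$$\|Dz\|_2\le\|v\|_2+\sqrt t\,\|y\|_2\le\Big(\frac{1+\sqrt t}{\gamma}\Big)^t\|v\|_2\le K\|v\|_2. \qquad∎$$

## B Proofs for Section 3

### B.1 Proof of Lemma 1

Apply Lemma 3 to $z=\xi$, taking for $S$ the minimizing set in $N_m(w^i;\xi)$. Since $\|D_i\hat\xi\|_2^2=\sum_jR_{ij}\hat\xi_j^2$, squaring gives $\xi_i^2\le\nu_i^2+\zeta_i^2$ with

$$\zeta_i=\sqrt2\,K\,N_m(w^i;\xi).$$

Lemma 2(i) and (5) give $\|\zeta_i\|_{L^{km}}\le8\sqrt2\,kK\sqrt{m/\gamma}\le C_\star/\sqrt m$.

Each row of $I-H$ has Euclidean norm at most one, so $\mathbb E\hat\xi_j^2\le1$. Hence $\mathbb E\nu_i^2\le2K^2/\gamma\le C_\star^2/m$. ∎

### B.2 Proof of Theorem 1

**Step 1: the set contains $\theta^\star$.** Let $z=(n\Sigma)^{1/2}(\hat\theta_{\rm ols}-\theta^\star)=U^\top\xi$. In each coordinate, separate the trimmed terms and bound their sum by Cauchy–Schwarz. Lemma 1 then gives

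$$|z_l|\le N_m(U_{\cdot l};\xi)+\Big(m\sum_iU_{il}^2\xi_i^2\Big)^{1/2}\le\hat\sigma_l+\eta_l,$$

where

$$\eta_l=N_m(U_{\cdot l};\xi)+\Big(m\sum_iU_{il}^2\zeta_i^2\Big)^{1/2}.$$

Recall that $\sum_iU_{il}^2=1$. Lemmas 1 and 2(i), with Minkowski's inequality in $L^{p_\star/2}$, give $\|\eta_l\|_{L^{p_\star}}\le8k\sqrt m+C_\star\le2C_\star$. Thus $\mathbb E\|\eta\|_{p_\star}^{p_\star}\le d(2C_\star)^{p_\star}$.

By Markov's inequality, $\|\eta\|_{p_\star}\le\beta$ with probability at least $1-\delta/2$. On this event $\theta^\star\in\Theta$.

**Step 2: the set is narrow in the direction of $\pi^\star$.** If $\theta^\star\in\Theta$, the objective in (2) is a lower bound on $V(\pi)$ for every $\pi$. Its gap at $\pi^\star$ is at most twice the penalty. Therefore

$$V(\pi^\star)-V(\hat\pi_{\rm st})\le\frac2{\sqrt n}\Big(\sum_l\hat\sigma_l|x_{\pi^\star,l}|+\beta\,\mathfrak C_{q_\star}\Big).$$

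The vector $x_{\pi^\star}$ is deterministic, and $\|\hat\sigma_l\|_{L^2}\le C_\star$. So with probability at least $1-\delta/2$, the sum over $l$ is at most $C_\star\sqrt{2/\delta}\,\mathfrak C_1$.

Now use $\mathfrak C_1\le d^{1/p_\star}\mathfrak C_{q_\star}$ and $p_\star\ge2$. On the intersection of the two events, the suboptimality is at most

$$6C_\star\sqrt{2/\delta}\;d^{1/p_\star}\mathfrak C_{q_\star}/\sqrt n .$$

Finally, $d^{1/p_\star}\mathfrak C_{q_\star}\le d^{1/\min\{p,p_\star\}}\mathfrak C_q$ for every $q$. ∎

### B.3 Proof of Theorem 2

**Step 1: a preliminary fit.** Put $\kappa'=208\kappa$. We construct $\tilde f\in\mathcal L$ such that $b=\Phi\theta^\star-\tilde f$ satisfies

$$\|b\|_\infty\le\kappa'\qquad\text{with probability at least }1-\delta/2. \tag{6}$$

In each case we define a function $F$ and a level $\tau$ with $\mathbb P(F(\xi)>\tau)\le\delta/2$. We then choose any $\tilde f\in\mathcal L$ with $F(r-\tilde f)\le\tau$, or $\tilde f=0$ if there is none. On the event $F(\xi)\le\tau$, a feasible point exists. Note that $b=(r-\tilde f)-\xi$ and $Hb=b$.

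*Case (a).* Let $J=\lceil1/(4h)\rceil$ and $F(z)=\max_iN_J(H_{i\cdot};z)$. Apply Lemma 2(i) with two moments. Since $Jh\le5/4$,

$$\mathbb EF(\xi)^{2J}\le\sum_i(256Jh_i)^J\le256^J(5/4)^{J-1}Jd\le640^Jd .$$

As $1/(2J)\le2h$, we may take $\tau=26\kappa$. By Lemma 2(ii), for every $i$,

$$|b_i|=\Big|\sum_jH_{ij}b_j\Big|\le4\tau+(2J-2)h\|b\|_\infty\le4\tau+\tfrac12\|b\|_\infty .$$

Thus $\|b\|_\infty\le8\tau=\kappa'$.

*Case (b).* Let $J=\lceil m/2\rceil$ and $F(z)=\max_iN_J(w^i;z)$. Lemma 2(i) and (5) give $\mathbb EF(\xi)^{kJ}\le(8k\sqrt{J/\gamma})^{kJ}d$. We may therefore take

$$\tau=8k\sqrt{J/\gamma}\,(2d/\delta)^{1/(kJ)}.$$

Since $2J-2<m$ and $(I-H)b=0$, Lemmas 2(ii) and 3 give $\|b\|_\infty\le4K\tau\le\kappa'$.

**Step 2: estimating one direction.** Write $\tilde f=\Phi\tilde\theta$ and $\Delta=(n\Sigma)^{1/2}(\theta^\star-\tilde\theta)$, so that $b=U\Delta$. Let $\psi$ clip its argument to $[-1,1]$. For all real $y,y'$,

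$$|\psi(y+y')-\psi(y)-y'|\le2\psi(y)^2+2y'^2. \tag{7}$$

Indeed, the left side is at most $|y'|$, and it vanishes when $|y|,|y'|\le1/2$. Because (7) is deterministic, it can be used even though $b$ depends on $\xi$.

On $[-1,1]$ we have $e^{y+2y^2}\le1+y+19y^2$. A mean-zero variable $Y$ also satisfies $|\mathbb E\psi(Y)|\le\mathbb EY^2$. Hence

$$\mathbb E\exp\big(\pm\psi(Y)+2\psi(Y)^2\big)\le\exp(20\,\mathbb EY^2).$$

By independence, for fixed $\lambda\in\mathbb R^n$ and $t>0$, with probability at least $1-2e^{-t}$,

$$\Big|\sum_i\psi(\lambda_i\xi_i)\Big|+2\sum_i\psi(\lambda_i\xi_i)^2\le20\|\lambda\|_2^2+t. \tag{8}$$

For $v\ne0$, take $\lambda=\sqrt t\,Uv/(\kappa'\|v\|_2)$ and define

$$\hat\mu_t(v)=\frac{\kappa'\|v\|_2}{\sqrt t}\sum_i\psi\big(\lambda_i(r_i-\tilde f_i)\big).$$

Set $\hat\mu_t(0)=0$. We have $\|\lambda\|_2^2\le t$, and (6) implies $\sum_i\lambda_i^2b_i^2\le t$. Apply (7) with $y=\lambda_i\xi_i$ and $y'=\lambda_ib_i$. On the events (6) and (8), this gives

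$$|\hat\mu_t(v)-\langle v,\Delta\rangle|\le23\,\kappa'\|v\|_2\sqrt t. \tag{9}$$

**Step 3: chaining.** Choose a finite symmetric set $X$ such that

$$\tfrac12\|v\|\le\max_{x\in X}\langle x,v\rangle\le\|v\|\qquad\text{for all }v.$$

Every $x\in X$ has $\|x\|_2\le\max_{\|v\|_2\le1}\|v\|$. Take the sets $X_j$ from the majorizing measure theorem, and let $x^{(j)}$ be a nearest point to $x$ in $X_j$. Let $j_0$ be minimal with $2^{j_0}\ge\log(8/\delta)$, and put $t_j=4\cdot2^j$. Define

$$\hat\mu(x)=\hat\mu_{t_{j_0}}(x^{(j_0)})+\sum_{j>j_0}\hat\mu_{t_j}\big(x^{(j)}-x^{(j-1)}\big).$$

At most $4^{2^j}$ vectors occur at level $j$. So (8) holds for all of them except with probability

$$\sum_{j\ge j_0}2\cdot4^{2^j}e^{-t_j}\le4e^{-2^{j_0}}\le\delta/2 .$$

Summing (9) along each chain gives

$$\max_{x\in X}|\hat\mu(x)-\langle x,\Delta\rangle|\le C\kappa'\,\mathcal G(\delta).$$

Let $\hat\Delta$ minimize $\max_{x\in X}|\hat\mu(x)-\langle x,\hat\Delta\rangle|$. Then $\|\hat\Delta-\Delta\|\le4C\kappa'\mathcal G(\delta)$. The required estimator is $\hat\theta=\tilde\theta+(n\Sigma)^{-1/2}\hat\Delta$. ∎

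## C Proof of Theorem 3

The upper bound is Theorem 1. Both lower-bound constructions use $\Phi_m$ and a test distribution supported on one additional state.

**The term $d^{1/(km)}$.** For $\epsilon\le1/2$, put $A=(2\epsilon)^{-1/k}$. Let $P_\epsilon$ be the law that takes the value $A$ with probability $\epsilon$ and the value $-A\epsilon/(1-\epsilon)$ otherwise. It has mean zero and $k$-th absolute moment at most $2\epsilon A^k=1$.

Give the test state $d$ actions, with features $\Lambda\sqrt{m/n}\,e_l$. Then $\mathfrak C_q=\Lambda$ for every $q$. Assume $d\ge2^m$ and set $\epsilon=d^{-1/m}$. Draw $L$ uniformly from $\{1,\dots,d\}$ and let $\theta^\star=Ae_L$. Block $L$ is noiseless, and every other block has noise law $P_\epsilon$.

Given the data, $L$ is uniform on the blocks whose $m$ rewards all equal $A$. The number $Z$ of such blocks other than $L$ is $\mathrm{Bin}(d-1,1/d)$. So any rule selects $L$ with probability at most

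$$\mathbb E\frac1{1+Z}=1-(1-1/d)^d\le\frac34 .$$

Any other action has suboptimality $A\Lambda\sqrt{m/n}$, which is (4). If $d<2^m$, then $d^{1/(km)}\le2$ and the next bound suffices.

**The term $d^{1/p}$.** This is a version in probability of the lower bound in [10]. Take a finite symmetric subset $X$ of the $\ell_q$ ball of radius $\Lambda$ such that

$$\|v\|_X:=\max_{x\in X}\langle x,v\rangle\ge\Lambda\|v\|_p/2\qquad\text{for all }v.$$

Then $g:=\mathbb E\|G\|_X\ge c\Lambda d^{1/p}$ by Jensen's inequality. Give the test actions the features $\Sigma^{1/2}x$ for $x\in X$.

First suppose that the noise is standard Gaussian. Draw $\vartheta=(n\Sigma)^{1/2}\theta^\star$ from $N(0,\epsilon^2I)$ with $\epsilon=1/2000$. Let $\bar\vartheta$ be its posterior mean, and let $\hat x$ be the selected action. We need three facts.

1. $\|\vartheta\|_X\ge\epsilon g/100$ with probability at least $0.92$. If $\max_{x\in X}\|x\|_2\le g/10$, this follows from Chebyshev's inequality and the Gaussian Poincaré bound $\operatorname{Var}\|G\|_X\le\max_{x\in X}\|x\|_2^2$ [9]. Otherwise it follows by considering a longest $x$, since $\mathbb P(|N(0,1)|\le0.1)\le0.08$.
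2. $\|\bar\vartheta\|_X\le10\epsilon^2g$ with probability at least $0.9$. This is Markov's inequality, because $\bar\vartheta$ is a centered isotropic Gaussian with variance at most $\epsilon^4$.
3. $\langle\hat x,\vartheta-\bar\vartheta\rangle\le0$ with probability at least $1/2$, by symmetry of the posterior.

All three hold with probability at least $0.32$. The suboptimality is then

$$\frac{\|\vartheta\|_X-\langle\hat x,\vartheta\rangle}{\sqrt n}\ge\frac{(\epsilon/100-10\epsilon^2)\,g}{\sqrt n}=\frac{\epsilon g}{200\sqrt n}.$$

Dividing the noise and the parameter by $\sqrt k$ enforces (1) and changes the bound by a factor of $\sqrt k$. ∎

## D Proof of Theorem 4

**Part (a).** Use the $d$ test actions from the first construction in Appendix C, now with $\epsilon=1/(md)$ and $d\ge4$. Let $\theta^\star=(A/4m)\,e_1$. Block 1 is noiseless, and the other blocks have noise law $P_\epsilon$.

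All actions receive the same penalty, so $\hat\pi_p$ selects a block with the largest average. With probability at least $1-e^{-(d-1)/d}>1/4$, some block other than the first contains the value $A$. Its average is at least $A/m-2A\epsilon\ge A/(2m)$. The rule then misses action 1 and loses $(A/4m)\Lambda\sqrt{m/n}$, where $A=(md/2)^{1/k}$.

**Part (b).** Put $J=\lceil m/2\rceil$, $\epsilon=(2^m/d)^{1/J}$ and $A=(2\epsilon)^{-1/k}$. Take $d$ large enough that $\epsilon\le1/4$. Independently for each block, choose its reward law uniformly from $A\cdot\mathrm{Ber}(\epsilon)$ and $A\cdot\mathrm{Ber}(1-\epsilon)$. Both satisfy (1) after centering, and their means differ by at least $A/2$.

A fixed string with exactly $J$ nonzero rewards has probability at least $\epsilon^J(1-\epsilon)^{m-J}$ under both laws. The Bayes error for one block is therefore at least

$$\tfrac12\epsilon^J(1-\epsilon)^{m-J}\ge2^{-m}\epsilon^J=1/d .$$

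By independence, all blocks are identified correctly with probability at most $(1-1/d)^d<1/2$. Hence $\|\hat\theta-\theta^\star\|_\infty\ge A/4$ with probability greater than $1/2$. Multiplying by $\sqrt{m/n}$ gives the claim.

**Part (c).** Draw uniform signs $\chi\in\{\pm1\}^d$ and put $\epsilon=1/(m\sqrt d)$. The rewards in block $l$ have law $\chi_l\,\epsilon^{-1/2}\,\mathrm{Ber}(\epsilon)$, which has variance at most one. Write $\vartheta=\sqrt m\,\theta^\star=d^{-1/4}\chi$ and $\hat\vartheta=\sqrt m\,\hat\theta$. The unit vector $u=\chi/\sqrt d$ satisfies $\langle u,\vartheta\rangle=d^{1/4}$.

Let $W$ be the set of blocks that contain a nonzero reward. Since $\mathbb E|W|\le\sqrt d$, we have $|W|\le10\sqrt d$ with probability at least $0.9$. Given the data, the signs outside $W$ are uniform. So with probability at least $0.45$, both $|W|\le10\sqrt d$ and $\sum_{l\notin W}\chi_l\hat\vartheta_l\le0$.

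On this event $\langle u,\hat\vartheta\rangle\le10\|\hat\vartheta\|_\infty$, and therefore

$$|\langle u,\hat\vartheta-\vartheta\rangle|+10\|\hat\vartheta-\vartheta\|_\infty\ge d^{1/4}-10\ge d^{1/4}/2 .$$

For some fixed $\chi$, one of the two errors is thus at least $d^{1/4}/22$ with probability greater than $1/5$. Take $Q$ with first row $u^\top$ in the first case, and $Q=I$ in the second. ∎

## E Proof of Theorem 5

**Sufficiency.** Theorem 2(b), with $k=2$ and $\delta=1/d$, gives

$$\mathcal P(\Phi)\le C_m\,\gamma_m(\Phi)^{-m}(2d^2)^{1/m},$$

where $C_m$ depends only on $m$. Under the stated condition, $\limsup\log\mathcal P/\log d\le2/m$ for every $m$.

**Necessity.** Suppose the condition fails. Then there are $m$ and $0<\alpha<1/(2m)$ such that $\gamma_m\le d^{-2\alpha}$ along a subsequence. Put $t=d^\alpha$. There are a set $T$ with $|T|<m$ and a unit vector $v$ such that $b=Uv$ satisfies $\|b_{T^c}\|_2\le1/t$.

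Consider two instances, both with standard Gaussian noise outside $T$.

- In instance 1, $(n\Sigma)^{1/2}\theta^\star=tv$ and the samples in $T$ are noiseless.
- In instance 0, $\theta^\star=0$ and $\xi_i=tb_i\chi_i$ for $i\in T$. The independent variables $\chi_i$ equal $\pm1$ with probability $1/(2t^2)$ each, and equal zero otherwise. These noise variables have variance $b_i^2\le1$.

In instance 0, all the $\chi_i$ equal one with probability at least $(2t^2)^{-m}$. Conditionally on this event, the data agree with instance 1 on $T$. Outside $T$ they differ from it by a Gaussian shift of norm at most one. The total variation distance is then at most $1/2$.

Use the seminorm $|\langle v,\cdot\rangle|$, for which $\mathcal G(1/d)\le C\sqrt{\log d}$. Suppose an estimator has error less than $t/(2\sqrt n)$ with probability at least $1-1/d$ in instance 1. Then in instance 0 its error exceeds $t/(2\sqrt n)$ with probability at least

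$$(1/2-1/d)\,(2t^2)^{-m}.$$

Since $2\alpha m<1$, this exceeds $1/d$ for large $d$. Hence $\mathcal P(\Phi)\ge c\,d^\alpha/\sqrt{\log d}$ along the subsequence. ∎
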